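# A short proof of constant σ-distortion for all finite metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The σ-distortion of Chennuru Vankadara and von Luxburg measures how unevenly an embedding stretches the distances in a data set. Their main guarantee is that every finite metric space embeds with constant σ-distortion in dimension $\mathcal O(\log n)$, and in constant dimension if it is doubling. The known proof rests on two embedding theorems of Abraham, Bartal, and Neiman. In this paper, we give one elementary argument that covers both cases and uses no embedding theorem. We represent each point by normalized bump functions, one per scale, and project onto a Gaussian direction. The argument shows that dimension one suffices for every finite metric space, with an absolute constant that does not depend on the distribution of the data.

## 1 Introduction

Many learning algorithms expect vectors as input, while the data come with nothing more than a metric. An embedding bridges this gap at the price of changing the distances. Measured on the worst pair of points, this price is at most of order $\log n$ for a Euclidean embedding of $n$ points (Bourgain, 1985), and this order cannot be improved (Linial, London, and Rabinovich, 1995).

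Chennuru Vankadara and von Luxburg (2018) proposed to look instead at the spread of the normalized distance ratios, which they call σ-distortion. They check a list of properties of this measure (their Theorem 2) and then show that it can be kept bounded as $n$ grows. Specifically, every $n$-point metric space with a probability distribution embeds into $l_p^D$ with σ-distortion $\mathcal O(1)$, where $D=\mathcal O(\log n)$ in general and $D=\mathcal O(1)$ for doubling spaces (their Theorems 3 and 4). This embedding guarantee is the main result that we reprove.

The original derivation is brief because the work is done in two theorems of Abraham, Bartal, and Neiman (2011). These provide embeddings which, for all $\epsilon$ at once, distort all but an $\epsilon$ fraction of the pairs by at most a power of $\log(2/\epsilon)$. Their proofs require specially designed random partitions at every scale. Later work has studied σ-distortion under dimensionality reduction (Bartal, Fandina, and Neiman, 2019; Bartal, Fandina, and Larsen, 2021), but we know of no earlier proof for general metric spaces that avoids this machinery.

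Our construction has classical ingredients. Combining bump functions over geometric scales goes back to Assouad (1983). Assigning to each point a unit vector supported near it is the idea behind property A (Yu, 2000). The closest construction is that of Tessera (2007, Propositions 4.3 and 4.5), who takes a direct sum of such vectors over dyadic scales and gets the lower bound from disjoint supports, as we do. Charging the expansion to local volume growth appears both there and in Krauthgamer, Lee, Mendel, and Naor (2005). Random projection is due to Johnson and Lindenstrauss (1984), and its Gaussian form was analyzed for σ-distortion by Bartal, Fandina, and Neiman (2019).

What we add is an upper bound that needs no assumption on volume growth. Normalizing a bump of small mass can greatly stretch the distances from its center to nearby points. But those points lie under the bump, so their total mass is just as small. In the second moment, the two effects cancel. The following table compares the two proofs.

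| | Original, general spaces | Original, doubling spaces | This paper, all spaces |
|:---|:---:|:---:|:---:|
| Dimension | $\mathcal O(\log n)$ | depends on the doubling constant | $1$ |
| σ-distortion | $\mathcal O(1)$ | $\mathcal O(1)$ | $<5000$ |
| Bound shown to be uniform in the distribution | ✗ | ✗ | ✓ |
| Avoids random partitions | ✗ | ✗ | ✓ |
| Self-contained | ✗ | ✗ | ✓ |

## 2 The σ-distortion

Let $(X,d)$ be a metric space with $n\ge2$ points, and let $P$ be a probability distribution on $X$. By an embedding we mean an injective map $f$ from $X$ to a metric space $(Y,d_Y)$. Its distance ratios, their uniform average, and the normalized ratios are

$$
\rho_f(x,y)=\frac{d_Y(f(x),f(y))}{d(x,y)},\qquad
\mu(f)=\frac1{n(n-1)}\sum_{x\ne y}\rho_f(x,y),\qquad
\widetilde\rho_f=\frac{\rho_f}{\mu(f)}.
$$

**σ-distortion:** $\ \Phi_\sigma(f):=\mathbb E_\Pi(\widetilde\rho_f-1)^2.$

The ratios are undefined on the diagonal, so we take $\Pi$ to be $P\times P$ conditioned on $x\neq y$:

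$$
\Pi(x,y)=\frac{P(x)P(y)}{Z},\qquad Z=\sum_x P(x)\bigl(1-P(x)\bigr).
$$

We assume that $P$ is not a point mass, as otherwise there is no pair to evaluate. One could also read the original definition as omitting the diagonal without conditioning. This multiplies $\Phi_\sigma$ by $Z\le1$, so our results hold under that reading too.

## 3 Guarantees for σ-distortion

All proofs are in the supplement. The two theorems below are independent of each other.

### 3.1 Properties that follow from the definition

For completeness we include the properties in Theorem 2 of Chennuru Vankadara and von Luxburg (2018), with the hypotheses written out. The uniform distribution in (c) and the condition $n\ge5$ in (d) are also used in the original proof.

**Theorem 1 (Invariance, monotonicity, outliers and weights).**

*(a) **Scale and translation invariance.** If $Y$ is a real vector space with a homogeneous, translation invariant metric, then $\Phi_\sigma(\alpha f+v)=\Phi_\sigma(f)$ for all $\alpha\ne0$ and $v\in Y$.*

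*(b) **Monotonicity.** If $\widetilde\rho_g$ lies between $1$ and $\widetilde\rho_f$ on every pair, then $\Phi_\sigma(g)\le\Phi_\sigma(f)$.*

*(c) **Robustness to outliers.** Let $x_0,x_1,\dots$ be distinct points of a metric space, and let $f$ map them injectively into that space. Suppose either that $f$ moves only $x_0$ and $d(x_0,x_i)\ge\beta>0$ for all $i\ge1$, or that $f$ changes only finitely many distances. Let $f_n$ be the restriction of $f$ to the first $n$ points, with the uniform distribution. Then $\Phi_\sigma(f_n)$ tends to $0$, the value of an isometry.*

*(d) **Incorporation of the distribution.** Let $n\ge5$ and $P(x^*)>P(y^*)$. Suppose that $f$ multiplies the distances from $x^*$ to the other points by $\alpha>0$ and preserves all other distances, and that $g$ does the same at $y^*$. Then $\Phi_\sigma(f)>\Phi_\sigma(g)$, except in the degenerate cases $\alpha=1$ and $P(x^*)+P(y^*)=1$, where equality holds.*

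### 3.2 Main result: one dimension suffices for every finite metric space

**Theorem 2 (All finite metric spaces: constant σ-distortion on the line).** *For every finite metric space $(X,d)$ and every probability distribution $P$ on $X$, there is an embedding $f:X\to\mathbb R$ with*

$$\Phi_\sigma(f)\le 1+1536\pi<5000.$$

The line is isometric to a coordinate axis of $l_p^D$ for every $p\geq 1$ and $D\ge1$. Hence Theorem 2 contains both Theorem 3 and Theorem 4 of Chennuru Vankadara and von Luxburg (2018). Its bound is independent of $n$, $p$, $P$ and the doubling constant.

## 4 Discussion

To bound σ-distortion, it is enough to bound the second moment of the distance ratios from above and their mean from below. Normalized bump functions give both bounds directly, and a single Gaussian coordinate preserves them up to a constant. We have not optimized this constant.

The theorems of Abraham, Bartal, and Neiman (2011) give more than σ-distortion asks for, such as control of all higher moments, and we do not reprove them. With hindsight, the one-dimensional conclusion could also be drawn from their work, by duplicating points to encode weights, as in Bartal, Filtser, and Neiman (2016), and then projecting. Our contribution is the short argument that replaces those theorems.

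Theorem 2 also clarifies what the guarantee means for machine learning. Bounded σ-distortion in bounded dimension is available for all data, so it does not by itself indicate simple geometry. Any such information has to come from how small the σ-distortion is.

## References

Abraham, I., Y. Bartal, and O. Neiman (2011). Advances in metric embedding theory. *Advances in Mathematics* 228.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France* 111.

Bartal, Y., O. N. Fandina, and K. G. Larsen (2021). Optimality of the Johnson–Lindenstrauss dimensionality reduction for practical measures. arXiv:2107.06626.

Bartal, Y., N. Fandina, and O. Neiman (2019). Dimensionality reduction: theoretical perspective on practical measures. *Advances in Neural Information Processing Systems* 32.

Bartal, Y., A. Filtser, and O. Neiman (2016). On notions of distortion and an almost minimum spanning tree with constant average distortion. arXiv:1609.08801.

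Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics* 52.

Chennuru Vankadara, L. and U. von Luxburg (2018). Measures of distortion for machine learning. *Advances in Neural Information Processing Systems* 31.

Johnson, W. B. and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.

Krauthgamer, R., J. R. Lee, M. Mendel, and A. Naor (2005). Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis* 15.

Linial, N., E. London, and Y. Rabinovich (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.

Tessera, R. (2007). Quantitative property A, Poincaré inequalities, $L^p$-compression and $L^p$-distortion for metric measure spaces. arXiv:math/0702384.

Yu, G. (2000). The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Inventiones Mathematicae* 139.

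# Supplement

## A Proof of Theorem 1

**(a) Invariance.** Replacing $f$ by $\alpha f+v$ multiplies both $\rho_f$ and $\mu(f)$ by $|\alpha|$.

**(b) Monotonicity.** On every pair, $(\widetilde\rho_g-1)^2\le(\widetilde\rho_f-1)^2$.

**(c) Outliers.** In both cases, $|\rho_f-1|\le M$ for some constant $M$. In the first case the triangle inequality gives $M=d(x_0,f(x_0))/\beta$, and in the second $\rho_f$ takes finitely many values. The fraction $\eta_n$ of pairs with $\rho_{f_n}\ne1$ is $\mathcal O(1/n)$, so $|\mu(f_n)-1|\le M\eta_n\to0$. Since $\Pi$ is uniform,

$$
\Phi_\sigma(f_n)=\frac{\operatorname{Var}_\Pi\rho_{f_n}}{\mu(f_n)^2}\le\frac{\mathbb E_\Pi(\rho_{f_n}-1)^2}{\mu(f_n)^2}\le\frac{M^2\eta_n}{\mu(f_n)^2}\longrightarrow0 .
$$

**(d) Distribution.** Both maps have mean ratio $\mu=1+2(\alpha-1)/n$, and $(\alpha-\mu)^2-(1-\mu)^2=(\alpha-1)^2(1-4/n)$. The pairs containing a point $x$ have $\Pi$-mass $2P(x)(1-P(x))/Z$. Therefore

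$$
\Phi_\sigma(f)-\Phi_\sigma(g)=\frac{2(\alpha-1)^2}{Z\mu^2}\Bigl(1-\frac4n\Bigr)\bigl(P(x^*)-P(y^*)\bigr)\bigl(1-P(x^*)-P(y^*)\bigr),
$$

which gives the claim. $\square$

## B Proof of Theorem 2

### B.1 An explicit Euclidean embedding

**Lemma A.** *Let $Q$ be a probability distribution that gives positive mass to every point of $X$. There is an embedding $F$ of $X$ into a finite-dimensional Euclidean space such that*

$$
\rho_F(x,y)^2\ge\frac1{72}\quad\text{for all }x\ne y,
\qquad\qquad
\sum_{y\ne x}Q(y)\,\rho_F(x,y)^2\le\frac{32}3\quad\text{for all }x .
$$

*Proof.* Give $\mathbb R^X$ the Euclidean norm $\|h\|^2=\sum_zQ(z)h(z)^2$. For $x\in X$ and $t>0$, define

$$
h_{x,t}(z)=\min\Bigl\{1,\ \max\Bigl\{0,\ 3-\frac{d(x,z)}t\Bigr\}\Bigr\},
\qquad
u_{x,t}=\frac{h_{x,t}}{\|h_{x,t}\|}.
$$

Thus $h_{x,t}(z)$ equals $1$ when $d(x,z)\le2t$ and $0$ when $d(x,z)\ge3t$. Let $T$ be the set of powers $2^k$, $k\in\mathbb Z$, in $[d_{\min}/12,\ d_{\max}]$, where $d_{\min}$ and $d_{\max}$ are the smallest and largest nonzero distances in $X$. Put $F(x)=(t\,u_{x,t})_{t\in T}$, so that

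$$
\|F(x)-F(y)\|^2=\sum_{t\in T}t^2\|u_{x,t}-u_{y,t}\|^2. \tag{1}
$$

Fix $x\ne y$ and write $\delta=d(x,y)$.

**Lower bound:** Choose $t\in T$ with $\delta/12<t\le\delta/6$. The unit vectors $u_{x,t}$ and $u_{y,t}$ have disjoint supports, so this scale contributes $2t^2\ge\delta^2/72$ to (1).

**Scales $t<\delta$:** Two nonnegative unit vectors have squared distance at most $2$. Together these scales therefore contribute at most $2\delta^2(1+\frac14+\frac1{16}+\cdots)=\frac83\delta^2$.

**Scales $t\ge\delta$:** By the triangle inequality, $|h_{x,t}-h_{y,t}|\le\delta/t$ everywhere. Both functions equal $1$ at $z$ if $d(x,z)\le t$, and both vanish if $d(x,z)\ge4t$. So they differ only on the annulus

$$A_{x,t}=\{z:\ t<d(x,z)<4t\},$$

and $\|h_{x,t}-h_{y,t}\|^2\le(\delta/t)^2\,Q(A_{x,t})$. Any two nonzero vectors $a,b$ satisfy

$$
\Bigl\|\frac a{\|a\|}-\frac b{\|b\|}\Bigr\|\le\frac{\|a-b\|}{\|a\|}+\frac{\bigl|\|b\|-\|a\|\bigr|}{\|a\|}\le\frac{2\|a-b\|}{\|a\|}.
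$$

Consequently,

$$
t^2\|u_{x,t}-u_{y,t}\|^2\le\frac{4\delta^2\,Q(A_{x,t})}{\|h_{x,t}\|^2}=4\delta^2\,Q(A_{x,t})\,u_{x,t}(y)^2,
$$

where the equality holds because $h_{x,t}(y)=1$.

**Averaging over $y$:** Inserting the two upper bounds into (1) gives

$$
\rho_F(x,y)^2\le\frac83+4\sum_{t\in T}Q(A_{x,t})\,u_{x,t}(y)^2 .
$$

Now multiply by $Q(y)$ and sum over $y\neq x$. We have $\sum_yQ(y)u_{x,t}(y)^2=\|u_{x,t}\|^2=1$, and each point lies in $A_{x,t}$ for at most two $t\in T$. Hence

$$
\sum_{y\ne x}Q(y)\rho_F(x,y)^2\le\frac83+4\sum_{t\in T}Q(A_{x,t})\le\frac83+8=\frac{32}3 .\qquad\square
$$

### B.2 From Euclidean space to the line

*Proof of Theorem 2.*

**Choice of $Q$:** The normalizing constant $Z$ is small when one point carries almost all the mass, so we set the heaviest point aside. Let $o$ maximize $P$, and put $q=1-P(o)>0$. Then $Z=\sum_xP(x)(1-P(x))\ge q$. Take $F$ from Lemma A for the distribution

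$$
Q(y)=\frac1{2n}+\frac{P(y)}{2q}\,\mathbf 1\{y\ne o\}.
$$

Every pair of distinct points has a member other than $o$, and $P(y)\le2qQ(y)$ for $y\ne o$. By the symmetry of $\rho_F$,

$$
\mathbb E_\Pi\rho_F^2\le\frac2Z\sum_xP(x)\sum_{y\notin\{x,o\}}P(y)\rho_F(x,y)^2\le\frac{4q}Z\cdot\frac{32}3\le\frac{128}3 .
$$

Lemma A also gives $\mu(F)^2\ge1/72$, and so

$$
\mathbb E_\Pi\rho_F^2\le3072\,\mu(F)^2. \tag{2}
$$

**Gaussian projection:** Let $G$ be a standard Gaussian vector in the Euclidean target space of $F$, and set $f(x)=\langle G,F(x)\rangle$. Each $\rho_f(x,y)$ is distributed as $\rho_F(x,y)\,|N|$, where $N$ is standard normal. In particular, $f$ is almost surely injective. Since $\mathbb EN^2=1$ and $\mathbb E|N|=\sqrt{2/\pi}$, linearity of expectation and Jensen's inequality give

$$
\mathbb E_G\bigl[\mathbb E_\Pi\rho_f^2\bigr]=\mathbb E_\Pi\rho_F^2,
\qquad
\mathbb E_G\bigl[\mu(f)^2\bigr]\ge\bigl(\mathbb E_G\,\mu(f)\bigr)^2=\frac2\pi\,\mu(F)^2 .
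$$

By (2), the random variable $\mathbb E_\Pi\rho_f^2-1536\pi\,\mu(f)^2$ has nonpositive expectation. It is therefore nonpositive with positive probability, and hence for some injective $f$. For this $f$, the inequality $(s-1)^2\le1+s^2$ for $s\ge0$ yields

$$
\Phi_\sigma(f)\le1+\frac{\mathbb E_\Pi\rho_f^2}{\mu(f)^2}\le1+1536\pi .\qquad\square
$$
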